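# Truthful Federated Learning Beyond Consensus: Tight Trade-offs between Personalization and Excess Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning beyond consensus, each device deploys a local model within distance $r$ of a global model. We show that this slack permits accurate learning with exact truthfulness and no payments, and we determine the optimal trade-off. There are $N$ devices, which report $G$-Lipschitz losses on a Euclidean ball of radius $R$ in $\mathbb R^d$. Each cares only about its loss at its own model. For $N\ge20$ and $r\le R/128$, the smallest worst-case expected excess loss of the global model under a truthful mechanism is $\Theta(GR\min\{1,R/(Nr)\})$ for convex losses and $\Theta(GR\min\{1,\sqrt{dR/(Nr)}\})$ for non-convex losses. Thus consensus forces a constant error, while any fixed positive tolerance lets the error vanish as $N$ grows. The convex rate is attained deterministically, whereas the non-convex rate requires randomization. We also obtain tight rates for every mixture of global and local performance.

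## 1. Introduction

Federated learning (FL) fits a model to data held by $N$ devices (McMahan et al., 2017) by solving
$$\min_{z\in\mathcal X}\ F(z):=\frac1N\sum_{i=1}^N f_i(z).\tag{1}$$
Devices with different data prefer different models. Bedi et al. (2022) therefore give device $i$ its own model $x_i$, subject to $\|x_i-z\|^2\le\gamma_i$. Their algorithm, `FedBC`, balances global and local performance by averaging the local models with weights that the devices compute and upload.

The same heterogeneity gives a device a reason to misreport. By overstating its loss, it can pull the global model, and with it the region available to its local model, towards its own optimum. This conflict is well known under consensus. For convex preferences, a deterministic truthful rule whose range has dimension at least two is a dictatorship (Zhou, 1991). We ask:

*How far must FL move beyond consensus for accurate learning to be compatible with exact truthfulness?*

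Any positive distance suffices when there are enough devices, and we find the optimal rates.

**Contributions.** We consider $G$-Lipschitz losses on a ball of radius $R$ and a tolerance $r=\sqrt\gamma$. The objective gives weight $\alpha$ to the global model and $1-\alpha$ to the local models.

**(1)** We introduce `TrueBC`, a family of mechanisms without payments. They always satisfy the proximity constraints. No single device can improve its local model by misreporting, whatever the other reports and the random seed are.

**(2)** We prove matching upper and lower bounds for $N\ge20$, $r\le R/128$, and every $d$ and $\alpha$. The table gives the optimal excess loss in units of $GR$, up to universal constants.

| Losses | Deterministic | Randomized |
|---|---|---|
| Convex | $\min\{1,\frac R{Nr}+\sqrt{\frac{1-\alpha}N}\}$ | the same |
| Non-convex | $1$ | $\min\{1,\sqrt{\frac{dR}{Nr}}\}$ |

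The randomized lower bounds require truthfulness only in expectation. For convex losses, $\alpha=1$ and $d\ge2$, we also settle the case of small unequal tolerances.

**(3)** We make any $\epsilon$-differentially private learner with finite range exactly truthful, changing its output with probability at most $4\epsilon R/r$. For smooth non-convex losses with bounded gradients, a truthful variant of gradient descent finds approximate stationary points once $Nr$ is polynomially large.

**Related Works.** Truthful learning without payments has mostly been studied for particular model classes, with constant-factor guarantees (Dekel et al., 2010; Meir et al., 2012). In FL, Chakarov et al. (2024) obtain approximate truthfulness with payments. Dorner et al. (2023) and Bornstein et al. (2024) address competition and free riding, respectively.

The closest model to ours is that of Farhadkhani et al. (2021). They couple global and personalized models by penalties and prove strategyproofness guarantees in special or asymptotic regimes. The closest general technique is differential privacy, which gives approximate truthfulness (McSherry and Talwar, 2007). Nissim et al. (2012) make it exact by occasionally restricting the agents' actions, with a general bound that depends on a utility gap between types. Our guarantees are exact on every profile of losses and need no such gap. To our knowledge, the trade-off between personalization radius and truthful accuracy has not been determined before. Appendix A credits the tools we use.

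## 2. Problem Formulation

Write $B(c,\rho)$ for a closed Euclidean ball in $\mathbb R^d$. Let $\mathcal X=B(0,R)$ and $D(c,\rho)=\mathcal X\cap B(c,\rho)$. For $\alpha\in[0,1]$, consider
$$\min_{z,x_i\in\mathcal X}\ J:=\frac1N\sum_{i=1}^N\big[\alpha f_i(z)+(1-\alpha)f_i(x_i)\big]\quad\text{s.t. }\|x_i-z\|\le r\ \ \forall i.\tag{2}$$
Denote the optimal value by $J^*$. At $\alpha=1$ the objective is (1). At $\alpha=0$, problem (2) is the program of Bedi et al. (2022) with $\gamma_i=r^2$.

A *mechanism* for a class $\mathcal F$ of losses maps reports $f=(f_1,\dots,f_N)\in\mathcal F^N$ and a random seed to a feasible point of (2). Device $i$ wants to minimize its true loss at $x_i$. We write $(g,f_{-i})$ for the profile in which report $i$ is replaced by $g$, and call it a *neighbor* of $f$. The mechanism is *universally truthful* if, for every seed,
$$f_i\big(x_i(f)\big)\le f_i\big(x_i(g,f_{-i})\big)\qquad\text{for all } i,\ f\in\mathcal F^N,\ g\in\mathcal F.\tag{3}$$
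It is *truthful in expectation* if (3) holds after averaging over the seed. Its *excess loss* is
$$\mathcal E=\sup_{f\in\mathcal F^N}\big(\mathbb E[J]-J^*\big),$$
evaluated under truthful reports. For $G$-Lipschitz losses, every mechanism has $\mathcal E\le2GR$.

Solving (2) exactly is not truthful. Take $\mathcal X=[-1,1]$, $\alpha=0$, $r<1$, $f_1(x)=x/3$ and $f_2(x)=-x/2$. The optimum gives $x_1=1-2r$. If device 1 triples its report, it receives its favorite model $x_1=-1$.

**Interpretation of $r$.** Under consensus, a report cannot change the model of the other devices without changing the model of its sender. A positive tolerance separates these two effects. It can be spent on personalization or on absorbing a device's own influence, and our mechanisms divide it between these uses.

## 3. `TrueBC`: Truthful Learning Beyond Consensus

In this section we rescale so that $G=R=1$. Define
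$$h_i(z)=\alpha f_i(z)+(1-\alpha)\min_{x\in D(z,r)}f_i(x),\qquad H=\frac1N\sum_ih_i,$$
so that $\min_{\mathcal X}H=J^*$.

The mechanism starts from a *global rule* $Z:\mathcal F^N\to\mathcal X$, which may depend on the seed. We require numbers $s_i$, depending only on $f_{-i}$ and the seed, such that
$$\|Z(g,f_{-i})-Z(0,f_{-i})\|\le s_i\le r/2\qquad\text{for all }g\in\mathcal F.\tag{4}$$
Here $0$ is the zero loss.

> **Algorithm 1: `TrueBC`**
> 1. Collect the reports, draw the seed, and set $z=Z(f)$.
> 2. For each device, form the menu $O_i=D\big(Z(0,f_{-i}),\,r-s_i\big)$.
> 3. Let $x_i$ minimize the reported loss $f_i$ over $O_i$.
> 4. Output $(z,x_1,\dots,x_N)$.

A device cannot affect its own menu, which gives truthfulness. It remains to find an accurate rule satisfying (4).

For convex losses, we take $s_i=s\le r/2$ and
$$Z(f)=\operatorname*{argmin}_{z\in\mathcal X}\Big\{H(z)+\frac{\|z\|^2}{2Ns}\Big\}.\tag{5}$$

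For non-convex losses, one report can move the minimizer to a distant basin. Noise makes such a jump unlikely, but (4) must hold for every seed. We therefore choose the model from coarse to fine scales, and retreat towards the previous choice whenever a decision is close.

For a finite list of scores, the *winner* has the smallest score, with ties broken in a fixed order. The *gap* is the second smallest score minus the smallest, or $\infty$ if there is only one score. For each $c\in\mathcal X$ and $\rho>0$, fix an ordered $\rho/2$-net $\mathcal N(c,\rho)\subset D(c,\rho)$ of $D(c,\rho)$ with at most $5^d$ points. Such a net exists by volume comparison.

> **Algorithm 2: Global rule for non-convex losses**
>
> Set $\kappa=4/r$, $b=10/\sqrt{dNr}$, $T=\lceil\log_2N\rceil$, $\rho_j=2^{-j}$, $\delta_j=6\rho_j/N$ and $c_0=0$. The seed consists of independent standard exponential variables $E_{j,l}$.
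> 1. For $j=0,\dots,T-1$:
>    - Give the $l$-th point $v$ of $\mathcal N(c_j,\rho_j)$ the score $\min_{D(v,\rho_{j+1})}H-b\rho_jE_{j,l}$.
>    - Let $c_{j+1}$ be the winner and $\Gamma_j$ the gap.
>    - Set $\theta_j=\min\{1,\Gamma_j/(\kappa\delta_j)\}$ and $\bar\theta_j=\min\{\theta_0,\dots,\theta_j\}$.
> 2. Output $Z(f)=\sum_{j<T}\bar\theta_j(c_{j+1}-c_j)$.

With this rule, we take $s_i$ to be the supremum over $g$ of the left side of (4).

**Connection to Existing Approaches.** The local step minimizes a loss over a ball, which is the local problem in `FedBC`. The center of the ball is now computed without the device's own report. The server also limits each device's influence, in place of accepting an uploaded weight.

## 4. Performance Analysis

**Assumption 4.1.** The class $\mathcal F$ consists of all convex $G$-Lipschitz functions on $\mathcal X$.

**Assumption 4.2.** The class $\mathcal F$ consists of all $G$-Lipschitz functions on $\mathcal X$.

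We use one assumption at a time and impose no further similarity between devices. Throughout, $c>0$ denotes a universal constant and $1/0=\infty$.

**Theorem 4.3 (Convex losses).** *Let Assumption 4.1 hold, with any $d\ge1$ and $\alpha\in[0,1]$.*

*(i) For $0<r\le R$, Algorithm 1 with rule (5) and a suitable $s$ is deterministic and truthful, and*
$$\mathcal E\le GR\Big(\frac R{Nr}+2\sqrt{\frac{1-\alpha}N}\Big).$$

*(ii) For $N\ge20$ and $0\le r\le R/8$, every mechanism that is truthful in expectation has*
$$\mathcal E\ge c\,GR\min\Big\{1,\ \frac R{Nr}+\sqrt{\frac{1-\alpha}N}\Big\}.$$

The proof is in Appendix C. The first term is the cost of limiting each device's influence. The second is the personalization that is given up to absorb this influence.

A vanishing tolerance already matches the statistical rate. Suppose that the losses are i.i.d., $\alpha=1$ and $r\ge2R/\sqrt N$, and take $s=R/\sqrt N$. Replacing one report moves $z$ by at most $2s$, so the expected generalization gap is at most $2Gs$ (Bousquet and Elisseeff, 2002). The expected population excess risk is then $O(GR/\sqrt N)$, the usual rate without incentives.

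**Theorem 4.4 (Non-convex losses).** *Let Assumption 4.2 hold, with any $d\ge1$ and $\alpha\in[0,1]$.*

*(i) For $0<r\le R$, Algorithm 1 with Algorithm 2 is universally truthful, and*
$$\mathcal E\le121\,GR\sqrt{\frac{dR}{Nr}}.$$

*(ii) For $N\ge20$ and $0\le r\le R/128$, every mechanism that is truthful in expectation has*
$$\mathcal E\ge c\,GR\min\Big\{1,\sqrt{\frac{dR}{Nr}}\Big\}.$$

*(iii) In the range of (ii), every deterministic truthful mechanism has $\mathcal E\ge GR/320$.*

*The lower bounds use only smooth losses with $O(G/R)$-Lipschitz gradients.*

The proof is in Appendix D. The benchmark is the global optimum of (2), and Algorithm 2 accordingly needs computation exponential in $d$. The lower bounds hold with unlimited computation.

The square root comes from losses that are flat near all good models. Personalization can absorb a device's influence only where its loss varies. A truthful mechanism that responds to such reports must therefore sometimes output a bad model. Responding less reduces this risk but loses accuracy in the choice among good models.

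We next allow a separate tolerance for each device, as Bedi et al. (2022) do.

**Theorem 4.5 (Unequal tolerances).** *Let Assumption 4.1 hold with $\alpha=1$, $d\ge2$ and $N\ge20$. Impose $\|x_i-z\|\le r_i$, where $0\le r_1\le\dots\le r_N\le R/20$. Let $K$ be the least $k$ with $r_1+\dots+r_k\ge R$, or $N$ if there is none. A deterministic truthful mechanism has $\mathcal E\le3GRK/N$. Every mechanism that is truthful in expectation has $\mathcal E\ge cGRK/N$, even if all losses are linear with gradient norm exactly $G$.*

The proof is in Appendix E. Two consequences follow in this setting. Normalizing the reports does not remove the cost of truthfulness. For a fixed total $\sum_ir_i$, equal tolerances minimize $K$.

The retreat step also applies to other learners. A learner $A$ with finite range is *$\epsilon$-differentially private* if $\mathbb P(A(f)=y)\le e^\epsilon\,\mathbb P(A(f')=y)$ for all neighbors $f,f'$ and all $y$.

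**Theorem 4.6 (Other learners).** *Let $r>0$.*

*(i) Let $\mathcal F$ be a class of continuous losses containing $0$. Let $A$ be $\epsilon$-differentially private, with $\epsilon>0$ and finite range in $\mathcal X$. There is a universally truthful mechanism whose global model is within total variation distance $4\epsilon R/r$ of $A(f)$ on every profile.*

*(ii) Take instead $\mathcal X=\mathbb R^d$, and let $\mathcal F$ consist of the functions with $L$-Lipschitz gradients of norm at most $G$. Fix $\Delta>0$ and $0<\eta\le G$, and set $T=\lceil4L\Delta/\eta^2\rceil$. If*
$$Nr\ge\frac{64\,G^4T^2d^{3/2}}{L\eta^3},$$
*then a universally truthful mechanism has $\mathbb E\|\nabla F(z)\|^2\le\eta^2$ whenever $F(0)-\inf F\le\Delta$. Its global model and all its menus are computed by $N+1$ runs of $T$ rounded gradient steps.*

The proof is in Appendix F. We do not claim that the requirement on $Nr$ in (ii) is optimal.

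## 5. Conclusions

Relaxing consensus changes what can be learned from self-interested devices. Under consensus, truthfulness costs a constant amount of accuracy. With a positive tolerance this cost vanishes as $N$ grows, and for small tolerances we have determined its order for convex and non-convex Lipschitz losses.

Our guarantees concern unilateral deviations by devices that report their losses and value only their own models. Truthfulness is weak dominance, as in (3), and Lemma B.3 shows that indifference to rescaling one's report is unavoidable. Collusion and the optimal trade-off for stationary points remain open.

# Appendix

## A. Additional Context for Related Work

**Upper bounds.** Offering an agent a menu that is independent of its report is a standard principle of mechanism design. Goldberg and Hartline (2003) use random rounding to make leave-one-out estimates agree with high probability in auctions. Our constraints must also hold when the estimates disagree.

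The stability of (5) is the argument of Bousquet and Elisseeff (2002). The gap estimate for exponential noise is that of Miller et al. (2013). Damping by the gap is related to distance to instability (Dwork and Lei, 2009) and to gluing across random partitions (Lee and Naor, 2005). Randomly shifted grids are used for replicability by Impagliazzo et al. (2022).

**Lower bounds.** The covariance calculation in Appendix D resembles fingerprinting arguments in privacy (Bun et al., 2014). Here truthfulness bounds a device's influence by $r$ times the probability of a bad outcome.

## B. Preliminary Results

In Appendices B–E we take $G=R=1$. The general statements follow by replacing $r$ with $r/R$ and multiplying losses by $GR$.

**Lemma B.1.** *(i) Each $h_i$ is 1-Lipschitz on $\mathcal X$, and it is convex if $f_i$ is.*

*(ii) Under (4), Algorithm 1 is feasible and universally truthful. This needs only continuous losses and a closed set $\mathcal X$, and it also holds with $r_i$ in place of $r$.*

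*(iii) Under (4) and truthful reports, $J\le H(z)+\frac{2(1-\alpha)}N\sum_is_i$.*

*Proof.* **(i)** Let $z,z'\in\mathcal X$ and $x\in D(z,r)$. Let $x'$ be the projection of $x+z'-z$ onto $\mathcal X$. Projection is nonexpansive and fixes $x$ and $z'$. Hence $x'\in D(z',r)$ and $\|x'-x\|\le\|z'-z\|$, which gives the Lipschitz bound. Convexity follows by partial minimization over the convex set $\{(z,x)\in\mathcal X^2:\|x-z\|\le r\}$.

**(ii)** Put $z_i=Z(0,f_{-i})$. Then $\|x_i-z\|\le(r-s_i)+\|z_i-z\|\le r$. The menu is compact, nonempty and independent of report $i$. A truthful report selects its best point.

**(iii)** Every $x\in D(z,r)$ lies within $r+s_i$ of $z_i$. Moving it towards $z_i$ by at most $2s_i$ brings it into $O_i$. Thus $f_i(x_i)\le\min_{D(z,r)}f_i+2s_i$. ∎

**Lemma B.2.** *Let $S,S'$ be score vectors on the same finite set, and suppose that every pairwise score difference changes by at most $\delta$ from $S$ to $S'$. Let $w,w'$ be the winners and $\Gamma,\Gamma'$ the gaps. For $\kappa>0$, set $\theta=\min\{1,\Gamma/(\kappa\delta)\}$ and define $\theta'$ likewise.*

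*If $w=w'$, then $|\theta-\theta'|\le1/\kappa$. Otherwise $\theta+\theta'\le1/\kappa$. If $\Gamma\ge(\kappa+1)\delta$, then $w=w'$ and $\theta=\theta'=1$.*

*Proof.* The case of a single score is trivial. If $w=w'$, the formula $\Gamma=\min_{v\ne w}(S_v-S_w)$ gives $|\Gamma-\Gamma'|\le\delta$. Otherwise
$$\Gamma+\Gamma'\le(S_{w'}-S_w)+(S'_w-S'_{w'})\le\delta.$$
All three claims follow. ∎

**Lemma B.3.** *If a mechanism is truthful in expectation and $\phi,\phi/2\in\mathcal F$, then*
$$\mathbb E\,\phi\big(x_i(\phi,f_{-i})\big)=\mathbb E\,\phi\big(x_i(\phi/2,f_{-i})\big).$$

*Proof.* Apply truthfulness with true loss $\phi$ and report $\phi/2$. Then exchange their roles. ∎

## C. Proof of Theorem 4.3

**Proof of Statement (i).** The objectives in (5) for $(g,f_{-i})$ and $(0,f_{-i})$ are $1/(Ns)$-strongly convex. By Lemma B.1(i), they differ by a $1/N$-Lipschitz function. Adding the two strong convexity inequalities at their minimizers $z,z'$ gives
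$$\frac{\|z-z'\|^2}{Ns}\le\frac{\|z-z'\|}N.$$
So (4) holds. Comparing with a minimizer of $H$ gives $H(Z(f))\le J^*+1/(2Ns)$. By Lemma B.1,
$$\mathcal E\le\frac1{2Ns}+2(1-\alpha)s.\tag{6}$$
Now take $s=\frac12\min\{r,((1-\alpha)N)^{-1/2}\}$.

**Proof of Statement (ii).** Let $\phi(x)$ be the first coordinate of $x$. Put $n=\lfloor N/2\rfloor$ and $k_0=\lceil n/2\rceil$. For $0\le k\le n$, choose a uniformly random $k$-subset $A$ of the first $n$ devices, and assign losses as follows:

- Devices in $A$ have loss $\phi$.
- The other $n-k$ of the first $n$ devices have loss $\phi/2$.
- The remaining $N-n$ devices have loss $-\frac{n+k_0}{2(N-n)}\phi$.

All losses are 1-Lipschitz, and $F=a_k\phi$ with $a_k=(k-k_0)/(2N)$.

For $i\le n$, define the unused tolerance $\sigma_i=\phi(x_i)-\phi(z)+r\in[0,2r]$. Let $u_k=\mathbb E\phi(z)$. For $k\ge1$, let $\bar\sigma_k=\mathbb E\sigma_I$, where $I$ is uniform in $A$.

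*Bound on the excess.* Let $W$ be the average absolute slope of the $N$ losses. Each device gains at most $r$ times its absolute slope by moving from $z$ to $x_i$. A device in $A$ falls short of this by $\sigma_i$. Hence
$$J\ge a_k\phi(z)-(1-\alpha)rW+\frac{1-\alpha}N\sum_{i\in A}\sigma_i.$$
To bound $J^*$, place $z$ on the first axis at the better of $\pm(1-r)$, and move each $x_i$ by $r$ in its preferred direction. This gives $J^*\le-(1-r)|a_k|-(1-\alpha)rW$. Therefore
$$\mathcal E\ge a_ku_k+(1-r)|a_k|+(1-\alpha)\frac kN\bar\sigma_k.\tag{7}$$

*Bound on the movement.* The set $A\setminus\{I\}$ is a uniform $(k-1)$-subset. By Lemma B.3, removing $I$ from $A$ does not change $\mathbb E\phi(x_I)$. Since $\phi(z)=\phi(x_I)+r-\sigma_I$ and $\sigma_I\ge0$ on both profiles,
$$u_{k-1}-u_k\le\bar\sigma_k.\tag{8}$$

*Combining the bounds.* Let $m=\max\{1,\lceil8N\mathcal E\rceil\}$, so that $\mathcal E\le m/(8N)$. Suppose first that $m\le n/4$. Applying (7) at $k=k_0\pm m$ gives $u_{k_0-m}\ge1/2$ and $u_{k_0+m}\le-1/2$. By (8), some $k\in(k_0-m,k_0+m]$ has $\bar\sigma_k\ge1/(2m)$. As $\bar\sigma_k\le2r$, we get $m\ge1/(4r)$.

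This $k$ also satisfies $k\ge n/4\ge N/10$. Since $|u_k|\le1$, inequality (7) yields
$$\frac{1-\alpha}{20m}\le\mathcal E+r|a_k|\le\frac m{4N}.$$
Thus $m^2\ge(1-\alpha)N/5$. Including the case $m>n/4$, we conclude that
$$m\ge M:=\min\Big\{\frac N{10},\ \max\Big\{\frac1{4r},\sqrt{\frac{(1-\alpha)N}5}\Big\}\Big\}.$$
The hypotheses give $M\ge2$. Since $m\le8N\mathcal E+1$, it follows that $\mathcal E\ge M/(16N)$. ∎

## D. Proof of Theorem 4.4

**Proof of Statement (i).** The numbers $\bar\theta_j$ are nonincreasing and lie in $[0,1]$. So $Z(f)$ is a convex combination of $c_0,\dots,c_T$ and belongs to $\mathcal X$. Also $\|c_{j+1}-c_j\|\le\rho_j$.

*Stability for every seed.* Run the rule on neighbors $f,f'$ with the same seed, and consider a level at which $c_j=c'_j$. All the minima in the scores are taken within $D(c_j,3\rho_j/2)$. The function $H-H'$ is $2/N$-Lipschitz, so its oscillation on this set is at most $\delta_j$. Hence Lemma B.2 applies at this level.

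Before the first level with different winners, the increments $c_{j+1}-c_j$ agree and $|\bar\theta_j-\bar\theta'_j|\le1/\kappa$. From that level on, $\bar\theta_j+\bar\theta'_j\le1/\kappa$. In both cases the $j$-th summands of $Z(f)$ and $Z(f')$ differ by at most $\rho_j/\kappa$. Thus
$$\|Z(f)-Z(f')\|\le2/\kappa=r/2.$$
This proves (4), and Lemma B.1 gives feasibility and truthfulness.

*Accuracy of $c_T$.* Let $m_j=\min_{D(c_j,\rho_j)}H$, so that $m_0=J^*$. Some net point $v$ has $\min_{D(v,\rho_{j+1})}H\le m_j$. Comparing its score with that of the winner gives $m_{j+1}\le m_j+b\rho_j\max_lE_{j,l}$. The expected maximum of $5^d$ standard exponentials is at most $1+d\ln5\le3d$. Since $H(c_T)\le m_T+\rho_T$,
$$\mathbb EH(c_T)\le J^*+6db+1/N.\tag{9}$$

*Probability of a close decision.* A standard exponential $E$ satisfies $\mathbb P(E>a+t)\ge e^{-t}\mathbb P(E>a)$ for all real $a$ and $t\ge0$. Fix the earlier levels and the noise of all candidates but one. The probability that this candidate wins by more than $b\rho_jt$ is then at least $e^{-t}$ times its probability of winning. Averaging and summing over candidates gives $\mathbb P(\Gamma_j\le b\rho_jt)\le1-e^{-t}\le t$. Consequently
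$$\mathbb P\big(\Gamma_j<(\kappa+1)\delta_j\big)\le\frac{6(\kappa+1)}{Nb}\le\frac{30}{Nrb}.$$
Let $\ell$ be the first level at which this event occurs on the profile $f$. Put $\xi=\rho_\ell$. If there is no such level, put $\ell=T$ and $\xi=0$. Then $\mathbb E\xi\le60/(Nrb)$.

*Cost of retreating.* By Lemma B.2, the profile $f$ and all its neighbors choose the same winners at levels $j<\ell$, each with $\theta_j=1$. Their outputs therefore lie within $2\xi$ of $c_\ell$. This gives $s_i\le4\xi$ for every $i$. Similarly,
$$\|Z(f)-c_T\|\le\sum_{\ell\le j<T}\rho_j\le2\xi.$$
Lemma B.1 now yields $J\le H(c_T)+10\xi$. With (9),
$$\mathcal E\le\frac1N+6db+\frac{600}{Nrb}\le121\sqrt{\frac d{Nr}}.$$

**Proof of Statement (ii).** If $Nr<1$, Theorem 4.3(ii) already gives a constant lower bound using linear losses. For the remaining case we use the following construction, which is valid for every $r\le1/128$.

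*The losses.* Let $q\le d$ and $m$ be positive integers with $4qm\le N$. A maximal $1/2$-separated subset of $\mathcal X$ has at least $2^d$ points, by volume comparison. Keep $2^q$ of them and label them $V=\{v_e:e\in\{\pm1\}^q\}$.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $t=1,\dots,q$, define
$$\phi_t(x)=\frac1{16}\sum_ee_t\,\chi(8\|x-v_e\|),\qquad\psi(x)=\frac1{64}\Big(1-\sum_e\chi(32\|x-v_e\|)\Big).$$
In each sum, the supports have disjoint interiors. So these functions are smooth and 1-Lipschitz, and their Hessians are bounded by a universal constant. Each $\phi_t$ equals $e_t/16$ on $B(v_e,1/8)$. The function $\psi$ is nonnegative, vanishes on $V$, and equals $1/64$ at distance at least $1/16$ from $V$.

Given $k_1,\dots,k_q\in\{0,\dots,m\}$, assign $2m$ devices to each $t$:

- Among the first $m$, devices $1,\dots,k_t$ have loss $\phi_t$ and the rest have loss $\phi_t/2$.
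- The other $m$ have loss $-\frac34\phi_t$.

All remaining devices, of which there are at least $N/2$, have loss $\psi$. The assigned devices contribute
$$\Lambda(z)=\frac1{2N}\sum_t(k_t-m/2)\,\phi_t(z)$$
to $F(z)$. Consensus at the best point of $V$ shows that
$$J^*\le-\frac1{32N}\sum_t|k_t-m/2|.\tag{10}$$

*Bad outcomes.* Let $\mathcal B$ be the event $\operatorname{dist}(z,V)>3/32$. Outside $\mathcal B$, every $\phi_t$ is constant on $B(z,r)$. Hence, for all $i$ and $t$,
$$|\phi_t(x_i)-\phi_t(z)|\le r\,\mathbf 1_{\mathcal B}.\tag{11}$$
On $\mathcal B$, we have $\psi=1/64$ throughout $B(z,r)$, so the devices with loss $\psi$ contribute at least $1/128$ to $J$. Personalization lowers the contribution of the others by at most $r/2\le1/256$. Therefore
$$J\ge\Lambda(z)+\frac1{256}\mathbf 1_{\mathcal B}.\tag{12}$$

*Influence requires bad outcomes.* Draw the $k_t$ independently and uniformly, and let $\pi=\mathbb P(\mathcal B)$. Fix $t$, and write $u_j=\mathbb E[\phi_t(z)\mid k_t=j]$ and $\pi_j=\mathbb P(\mathcal B\mid k_t=j)$. Passing from $k_t=j-1$ to $k_t=j$ changes one report from $\phi_t/2$ to $\phi_t$. Lemma B.3 and (11) give
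$$|u_j-u_{j-1}|\le r(\pi_j+\pi_{j-1}).$$
Summation by parts then yields
$$\mathbb E\big[(k_t-\tfrac m2)\phi_t(z)\big]=\sum_{j=1}^m\frac{j(m+1-j)}{2(m+1)}(u_j-u_{j-1})\ge-\frac{m+1}8\cdot2r\sum_{j=0}^m\pi_j=-\frac{(m+1)^2r\pi}4.$$
Substituting into (12),
$$\mathbb EJ\ge\pi\Big(\frac1{256}-\frac{q(m+1)^2r}{8N}\Big).$$
This is nonnegative whenever $(m+1)^2\le N/(32qr)$. Since $\mathbb E|k_t-m/2|\ge m/4$, inequality (10) then gives $\mathcal E\ge qm/(128N)$.

*Choice of parameters.* For $Nr\ge1$, take
$$q=\min\{d,\lfloor Nr\rfloor\},\qquad y=\sqrt{\frac N{32qr}},\qquad m=\lfloor y\rfloor-1.$$
We have $y\ge1/(\sqrt{32}\,r)\ge22$, so $m\ge y/2$. Also $qm\le qy\le N/\sqrt{32}<N/4$. Hence
$$\mathcal E\ge\frac1{256}\sqrt{\frac q{32Nr}}.$$
The claim follows because $q\ge\frac12\min\{d,Nr\}$.

**Proof of Statement (iii).** Use the same construction with $q=1$ and $m=\lfloor N/4\rfloor\ge N/5$. Note that $|\Lambda|\le|k_1-m/2|/(32N)$. If $\mathcal B$ occurs for some $k_1$, then (10) and (12) give $\mathcal E\ge1/256$.

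Otherwise, Lemma B.3 and (11) show that $\phi_1(z)$ is the same for all $k_1$. Then $\Lambda(z)\ge0$ for $k_1=0$ or for $k_1=m$. On that profile the excess is at least $m/(64N)\ge1/320$. ∎

## E. Proof of Theorem 4.5

**Upper bound.** Apply rule (5) with $s=1/(2K)$, after replacing the first $K$ reports by zero. These devices do not affect $Z$, so we may take $s_i=0$ for them. Every other device has $r_i\ge r_K\ge1/K$, so (4) holds with $s_i=s$. Lemma B.1(ii) gives feasibility and truthfulness. By (6), the excess on the retained losses is at most $K/N$. The omitted losses add at most $2K/N$.

**Lower bound.** We have $K\ge20$. Put $k=\lfloor(K-1)/10\rfloor\ge K/20$. The tolerances are sorted and $r_1+\dots+r_{K-1}<1$, so $r_1+\dots+r_k\le1/10$.

We use losses $-\langle g_i,x\rangle$ with unit vectors $g_i$ in the plane of the first two coordinates. Give the first $k$ devices the vector $(1,0)$. Choose the remaining vectors to sum to $k(-\frac35,\frac35)$. This is possible because sums of $N-k\ge2$ planar unit vectors fill the disc of radius $N-k$.

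Now change the first $k$ reports to $(\frac45,-\frac35)$, one at a time. By truthfulness, the change made by device $i$ cannot increase the expected first coordinate of $x_i$. It therefore increases that of $z$ by at most $2r_i$. The total increase is at most $1/5$.

Meanwhile $v=\sum_ig_i$ changes from $k(\frac25,\frac35)$ to $k(\frac15,0)$. On either profile, with $\hat v=v/\|v\|$, the excess equals $\|v\|(1-\langle\hat v,\mathbb Ez\rangle)/N$, and $\|v\|\ge k/5$. If $\mathcal E\le k/(1000N)$, then on both profiles
$$\|\mathbb Ez-\hat v\|^2\le2(1-\langle\hat v,\mathbb Ez\rangle)\le1/100.$$
The first coordinate of $\mathbb Ez$ would then increase by at least $1-2/\sqrt{13}-1/5>1/5$, a contradiction. ∎

## F. Proof of Theorem 4.6

In both parts we construct a rule that moves by at most $r/2$ between neighbors, for every seed. Algorithm 1 with $s_i=r/2$ is then feasible and universally truthful by Lemma B.1(ii).

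**Proof of Statement (i).** Let $p_y(f)=\mathbb P(A(f)=y)$. By privacy, the support does not depend on $f$. Give each $y$ in the support the score $\ln E_y-\ln p_y(f)$, where the $E_y$ are independent standard exponentials. Pairwise differences change by at most $\delta=2\epsilon$ between neighbors.

Set $\kappa=2R/r$ and $Z=\theta w$, with $w$ and $\theta$ as in Lemma B.2. Since $\|w\|\le R$, that lemma shows that $Z$ moves by at most $R/\kappa=r/2$.

The variables $E_y/p_y$ are independent exponentials with rates $p_y$. Thus $w$ has the law of $A(f)$, and for $t\ge0$,
$$\mathbb P(\Gamma>t)=\sum_y\frac{p_ye^{-t}}{p_ye^{-t}+1-p_y}\ge e^{-t}.$$
Hence $\mathbb P(Z\ne w)\le\mathbb P(\Gamma<\kappa\delta)\le4\epsilon R/r$.

**Proof of Statement (ii).** For each step $t<T$ and each coordinate, draw an independent, uniformly shifted grid of mesh $\omega=\eta/\sqrt d$. Also draw $\tau$ uniformly from $\{0,\dots,T-1\}$.

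Start from $y_0=0$. Round each coordinate of $\nabla F(y_t)$ to the center of its grid cell, call the result $\hat g_t$, and set $y_{t+1}=y_t-\hat g_t/L$. The rounding error has norm at most $\eta/2$. Thus $\|y_t\|\le2GT/L$ on every profile.

Let $\Gamma$ be the smallest distance from a coordinate of some $\nabla F(y_t)$, $t<T$, to its grid. Define
$$\delta=\frac{2G}N,\qquad\kappa=\frac{4GT}{Lr},\qquad Z=\min\Big\{1,\frac\Gamma{\kappa\delta}\Big\}\,y_\tau.$$

At a common point, the average gradients of two neighbors differ by at most $\delta$. If their runs choose the same cells throughout, then $|\Gamma-\Gamma'|\le\delta$. Otherwise, at the first disagreement, a grid point lies between the two values of some coordinate, so $\Gamma+\Gamma'\le\delta$. In both cases $Z$ moves by at most $2GT/(L\kappa)=r/2$.

Smoothness gives
$$F(y_{t+1})\le F(y_t)-\frac{\|\nabla F(y_t)\|^2}{2L}+\frac{\|\hat g_t-\nabla F(y_t)\|^2}{2L}.$$
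Summing over $t$, we obtain $\mathbb E\|\nabla F(y_\tau)\|^2\le2L\Delta/T+\eta^2/4\le3\eta^2/4$.

The grids at step $t$ are independent of $y_t$. A union bound over steps and coordinates gives
$$\mathbb P(Z\ne y_\tau)\le Td\,\frac{2\kappa\delta}\omega=\frac{16G^2T^2d^{3/2}}{LNr\eta}\le\frac{\eta^2}{4G^2}.$$
Since $\|\nabla F\|\le G$ everywhere, $\mathbb E\|\nabla F(Z)\|^2\le\eta^2$. The global model takes one run, and each menu takes one more. ∎
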